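# Sample Complexity of Bias Detection with One Subsample for All Test Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Bias can be detected by checking a test histogram against an uncertainty band on a subsample of its bins. We ask how large the subsample must be if it is published, and hence has to work for all test measures of a model class at once. Suppose there are $n$ features with $b$ bins each, and a fraction $\epsilon$ of the joint bins leave the band. For mixtures of any fixed number of product measures, $O(\frac{nb}{\epsilon}\log\frac1\epsilon)$ random bins suffice. This removes the factor $\log n$ from the known algebraic bounds, and the dependence on $n$ and $b$ is optimal. For hidden Markov measures with $r$ states, the answer is $\Theta(\frac{nbr^2}{\epsilon}\log\frac n\epsilon)$ over a wide range of parameters. The lower bound holds however the bins are chosen.

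## 1 Introduction

An audit of an AI system is rarely a single event. The same checks are applied to many subgroups and to successive versions of the system, and the audited party usually knows what they are. One would therefore like a guarantee that survives when the system is chosen after the checks, a concern also raised by Yan and Zhang [2].

Martinez Matilla and Mareček [1] treat bias detection as a point-to-subspace query in the supremum norm and evaluate it on a random subsample of the bins. Using the $\epsilon$-net theorem [3], they obtain false-positive probability $\delta$ from $O(\frac{n\log n}{\epsilon}\log\frac{n\log n}{\epsilon}+\frac1\epsilon\log\frac1\delta)$ bins. Their statement concerns one test measure, fixed in advance. In that case $s$ random bins miss all violations with probability at most $(1-\epsilon)^s$, whatever the dimension. The dimension matters when one subsample must serve a whole class of test measures. Is $n\log n$ then the right order?

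The best upper bounds we know of count sign patterns of polynomials [4, 5]. In this way, Khavari and Rabusseau [6] bound the VC dimension of a tensor network with $n$ cores and $W$ parameters by $O(W\log n)$, which covers both classes considered here. The logarithm arises because the mass of a bin is a polynomial of degree about $n$. Methods designed for exponentials [7] give bounds quadratic in $W$.

Lower bounds on the VC dimension do not answer the question, because a shattered set may occupy a negligible fraction of the bins. Tight lower bounds for $\epsilon$-nets are known for abstract range spaces [8] and for half-spaces [9, 10], on point sets constructed for the purpose.

Here, we show that the answer depends on whether the hidden variable of the model may change from one feature to the next.

| Class | Random bins that suffice | Bins needed by any subsample |
|---|---|---|
| Mixtures of $k$ product measures, $k\ge2$ fixed | $O(\frac{nb}{\epsilon}\log\frac1\epsilon)$ | $\Omega(\frac{nb}{\epsilon})$ |
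| Hidden Markov measures, $r$ states | $O(\frac{nbr^2}{\epsilon}\log\frac n\epsilon)$ | $\Omega(\frac{nbr^2}{\epsilon}\log\frac n\epsilon)$ |

The main contributions are the upper bound in the first row and the lower bound in the second.

### 1.1 Notation

$$
\begin{aligned}
\mathcal X&\triangleq[b]^n,\text{ the set of }N=b^n\text{ joint bins, where }b\ge2,\\
\mu&\triangleq\text{the uniform probability measure on }\mathcal X,\\
\alpha,\ a&\triangleq\text{the test measure and the reference measure on }\mathcal X,\\
\chi(x)&\triangleq(-1)^{x_1}.
\end{aligned}
$$

A function is *additive* if it has the form $u(x)=\sum_iu_i(x_i)$.

## 2 A Motivating Example and Problem Definition

Consider the COMPAS histograms of [1], with the risk decile, the age and further attributes each divided into ten bins. The reference $a$ is uncertain by $\Delta$ in every bin, so the acceptable measures form the subspace $V=\{\alpha:\|\alpha-a\|_\infty\le\Delta\}$. The *violation set* is

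$$\operatorname{Viol}(\alpha,a,\Delta)=\{x\in\mathcal X:|\alpha(x)-a(x)|>\Delta\}.$$

Suppose that a regulator publishes a list $S$ of bins whose masses must be reported. As in [1], these masses are read exactly. If $\alpha$ is unrestricted, the list certifies little, since mass can be moved between unlisted bins. We therefore let $\alpha$ and $a$ range over a model class $\mathcal C$.

**Definition 1.** A set $S\subseteq\mathcal X$ is an *$\epsilon$-net* for a family $\mathcal R$ of subsets of $\mathcal X$ if it meets every $R\in\mathcal R$ with $\mu(R)\ge\epsilon$. It is an *$\epsilon$-audit* for $\mathcal C$ if it is an $\epsilon$-net for the sets $\operatorname{Viol}(\alpha,a,\Delta)$ with $\alpha,a\in\mathcal C$ and $\Delta>0$.

Our problem is to find the size of an $\epsilon$-audit. It is nontrivial even when each measure is the product of $n$ histograms. One side of the violation set is then $\{e^{u}-e^{v}>\Delta\}$ with $u,v$ additive, which is not a half-space.

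## 3 Further Definitions

### 3.1 The two classes

Let $\mathrm{Mix}_k$ be the class of convex combinations of $k$ product probability measures on $\mathcal X$. Let $\mathrm{HMM}_r$ be the class of measures

$$\alpha(x)=A_1(x_1)A_2(x_2)\cdots A_n(x_n),$$

where $A_i(c)$ is a nonnegative $r_{i-1}\times r_i$ matrix, $r_0=r_n=1$, all $r_i\le r$, and each $\sum_cA_i(c)$ is row-stochastic. Thus the current hidden state determines the joint law of the next feature and the next state. A mixture is the special case in which the state is drawn once and never changes.

### 3.2 Width

The *rank at cut $i$* of a function $g(x_1,\dots,x_n)$ is the rank of its matrix of values, with rows indexed by $(x_1,\dots,x_i)$ and columns by the remaining variables. The *width* of $g$ is its largest rank at a cut.

Ranks are subadditive under sums and submultiplicative under products of functions. Product functions have width at most 1, and additive functions have width at most 2. A function of width at most $w$ can be written as $\lambda^\top A_1(x_1)\cdots A_n(x_n)\nu$ with real $w\times w$ matrices [11].

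### 3.3 Known results

We use three published facts.

**(F1)** [4, 5] Any $L\ge W$ real polynomials of degree at most $D$ in $W$ variables have at most $(8eDL/W)^W$ sign patterns in $\{-,0,+\}^L$.

**(F2)** [3, 12] Let $\Pi(L)$ be the largest number of traces of $\mathcal R$ on $L$ points. Then $s\ge8/\epsilon$ independent samples from $\mu$ fail to form an $\epsilon$-net with probability at most $2\Pi(2s)2^{-\epsilon s/2}$.

**(F3)** [13] Let $X_i$ be independent real random variables, and let $X_i'$ be independent copies. The probability that $\sum_iX_i$ lies in a given closed interval of length $\rho$ is

$$O\Big(\Big(\sum_i\mathbb E\min\{1,(X_i-X_i')^2/\rho^2\}\Big)^{-1/2}\Big).$$

## 4 A Subsampling Scheme

We use the query of [1], but draw the bins only once.

> **Algorithm 1: Point-to-subspace queries with a published subsample**
>
> 1. Draw $s$ bins independently from $\mu$ and publish the resulting set $S$.
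> 2. For each later query $(\alpha,a,\Delta)$, return FALSE if $|\alpha(x)-a(x)|>\Delta$ for some $x\in S$. Otherwise return TRUE.

The answer FALSE is always correct. If $S$ is an $\epsilon$-audit for $\mathcal C$, then every answer TRUE for measures in $\mathcal C$ certifies that fewer than $\epsilon N$ bins are violated. The queries may depend on $S$, and their number is unlimited.

**Lemma 2.** Suppose that $\Pi(L)\le(TL/W)^W$ for all $L\ge W$, where $T\ge2$. Then $O(\frac1\epsilon(W\log\frac T\epsilon+\log\frac1\delta))$ random bins form an $\epsilon$-net for $\mathcal R$ with probability at least $1-\delta$.

*Proof.* We have $\ln\Pi(2s)\le W\ln\frac{20T}{\epsilon}+W\ln\frac{\epsilon s}{10W}\le W\ln\frac{20T}\epsilon+\frac{\epsilon s}{10}$. Now apply (F2). ∎

## 5 Main Results

There are absolute constants $C,c>0$ for which the following two theorems hold. In both, $0<\epsilon,\delta\le1/2$.

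**Theorem 3 (Mixtures).**

(a) For all $n,b,k$, the set drawn in Algorithm 1 is an $\epsilon$-audit for $\mathrm{Mix}_k$ with probability at least $1-\delta$, provided that

$$s\ge\frac1\epsilon\Big(C^k\,nb\log\frac1\epsilon+C\log\frac1\delta\Big).$$

(b) If $b$ is even, $k\ge2$ and $2^{-n/4}\le\epsilon\le1/4$, then every $\epsilon$-audit for $\mathrm{Mix}_k$ has more than $nb/(64\epsilon)$ bins.

**Theorem 4 (Hidden Markov measures).**

(a) For all $n,b,r$, the set drawn in Algorithm 1 is an $\epsilon$-audit for $\mathrm{HMM}_r$ with probability at least $1-\delta$, provided that

$$s\ge\frac C\epsilon\Big(nbr^2\log\frac n\epsilon+\log\frac1\delta\Big).$$

(b) Let $b$ be even, $C\le r\le2^{\sqrt n}$, $2^{-cn}\le\epsilon\le c$ and $0<\Delta<1/N$. For every $S\subseteq\mathcal X$ with

$$|S|\le c\,\frac{nbr^2}{\epsilon}\log\frac n\epsilon,$$

there is an $\alpha\in\mathrm{HMM}_r$ such that $|\alpha(x)-1/N|<\Delta$ on $S$, while $|\alpha(x)-1/N|>\Delta$ on at least $\epsilon N$ bins.

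### 5.1 Proof of Theorem 3

We will replace the exponentials in $\sum_jc_je^{u_j}$ by piecewise polynomials whose degree does not depend on $n$. The difficulty is that the terms may cancel to arbitrarily high precision, so a small error can change the sign. We show that two groups of terms can often cancel only to a precision set by the fluctuations of their exponents relative to each other. We then approximate more accurately than that.

For real $A,B$, put $\operatorname{dist}(A,B)=|\ln(A/B)|$ if $AB>0$. Put $\operatorname{dist}(0,0)=0$, and $\operatorname{dist}(A,B)=\infty$ in all other cases. This satisfies the triangle inequality. We say that $A$ and $B$ *cancel at level $\beta$* if $AB<0$ and $\big|\ln|A/B|\big|<\beta$.

**Lemma 5.** Suppose that $A,B$ do not cancel at level $\beta>0$, and that $\operatorname{dist}(A,A'),\operatorname{dist}(B,B')\le\xi\le\beta/4$. Then $A',B'$ do not cancel at level $\beta/2$, and

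$$\operatorname{dist}(A+B,A'+B')\le(1+4/\beta)\,\xi.$$

*Proof.* If $AB\ge0$, then $A'B'\ge0$ and the distance is at most $\xi$. Otherwise put $A_t=A(A'/A)^t$ and $B_t=B(B'/B)^t$ for $t\in[0,1]$. Then $\big|\ln|A_t/B_t|\big|\ge\beta/2$, so $A_t+B_t$ never vanishes, and

$$\Big|\frac{d}{dt}\ln|A_t+B_t|\Big|\le\xi\,\frac{|A_t|+|B_t|}{|A_t+B_t|}\le\xi\coth\frac\beta4\le\Big(1+\frac4\beta\Big)\xi.\qquad∎$$

The next lemma is the main step. It combines the decoupling argument of Costello, Tao and Vu [14] with the classical device of eliminating one exponential at a time. Fox, Kwan and Spink [15] bound the probability that a random sum lies exactly on a definable set. We need to control near-cancellation, uniformly in the coefficients.

Fix $K\ge2$ and define the increasing function

$$\beta(\rho)=\frac\rho8\Big(1+\frac8\rho\Big)^{-K}.$$

**Lemma 6.** Let $y_1,\dots,y_K$ be independent, and let $u_j=\sum_tu_{j,t}(y_t)$. Let

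$$f=\sum_{j\in I}c_je^{u_j},\qquad g=\sum_{j\in I'}c_je^{u_j},$$

where $I,I'$ are disjoint, $|I|+|I'|\le K$, and the $c_j$ are real. Suppose that, for all $j\in I$, $j'\in I'$ and $t$, the variable $u_{j,t}-u_{j',t}$ has mass at most $\eta\le1$ in every closed interval of length $2\rho$. Then $f$ and $g$ cancel at level $\beta(\rho)$ with probability at most $3\eta^{2^{-K}}$.

*Proof.* Put $\xi_h=\frac\rho8(1+8/\rho)^{-h}$. Let $\pi_h$ be the supremum of the probability of the event

$$\mathcal E=\{f\ne0,\ \operatorname{dist}(f,-g)\le\xi_h\}$$

over pairs as in the statement with $h$ variables and at most $h$ terms in total. If $I$ or $I'$ is empty, so is $\mathcal E$. In particular, $\pi_1=0$.

Otherwise, fix $j\in I$ and $j'\in I'$. Write $y$ for the first variable, $z$ for the others, and $y'$ for an independent copy of $y$. By the Cauchy–Schwarz inequality,

$$\mathbb P(\mathcal E)^2\le\mathbb P\big(\mathcal E\text{ holds at both }(y,z)\text{ and }(y',z)\big).$$

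For $l\in\{j,j'\}$, put

$$A_l=f(y,z)e^{-u_{l,1}(y)},\qquad B_l=-f(y',z)e^{-u_{l,1}(y')},\qquad f_l(z)=A_l+B_l.$$

Define $g_l$ from $g$ in the same way. For fixed $y,y'$, the pair $f_l,g_l$ is of the required form in $h-1$ variables. It has at most $h-1$ terms, because the term with index $l$ vanishes.

Except with probability $\eta$, the values of $u_{j,1}-u_{j',1}$ at $y$ and $y'$ differ by more than $\rho$. Suppose that they do, and that $\mathcal E$ holds at both points. Then $\ln|A_j/B_j|$ and $\ln|A_{j'}/B_{j'}|$ differ by more than $\rho$. Hence, for at least one $l$, the nonzero numbers $A_l,B_l$ do not cancel at level $\rho/2$. For this $l$ we have $f_l\ne0$, and Lemma 5 gives

$$\operatorname{dist}(f_l,-g_l)\le(1+8/\rho)\xi_h=\xi_{h-1}.$$

It follows that $\pi_h^2\le\eta+2\pi_{h-1}$, so $\pi_h\le3\eta^{2^{-h}}$ by induction. Since $\xi_K=\beta(\rho)$, this proves the lemma. ∎

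Next, consider a tree on $[K]$ whose edges $e_1,\dots,e_{K-1}$ are inserted in this order. Let $I_h,I_h'$ be the two components joined by $e_h$. For $F\in\mathbb R^K$, write $F(I)=\sum_{j\in I}F_j$. For $0\le h\le K$, put

$$\Psi_h(\beta)=\beta\,\big(4K(1+1/\beta)\big)^{h-K}.$$

This is increasing in both $h$ and $\beta$.

**Lemma 7.** Let $0<\beta_1\le\dots\le\beta_{K-1}$ and $F'_j=F_je^{\zeta_j}$. Suppose that, for every $h$, the values of $\zeta$ at the ends of $e_h$ differ by at most $\Psi_0(\beta_h)$, and that $F(I_h),F(I_h')$ do not cancel at level $\beta_h$. Then $F'(I_h),F'(I'_h)$ do not cancel at level $\beta_h/2$ for any $h$, and $F'([K])$ has the same sign as $F([K])$.

*Proof.* We claim that, after step $h$, every component $J$ and every $j\in J$ satisfy

$$\operatorname{dist}\big(F(J),e^{-\zeta_j}F'(J)\big)\le\Psi_h(\beta_h).$$

Initially, all these distances are zero. At step $h$, only $J=I_h\cup I_h'$ needs checking. On $J$, the values of $\zeta$ differ by at most $(K-1)\Psi_0(\beta_h)$. Thus, for $j\in J$ and $I\in\{I_h,I_h'\}$,

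$$\operatorname{dist}\big(F(I),e^{-\zeta_j}F'(I)\big)\le K\Psi_{h-1}(\beta_h)\le\beta_h/4.$$

Lemma 5 gives the assertion about cancellation. It also bounds the distance for $J$ by $K(1+4/\beta_h)\Psi_{h-1}(\beta_h)\le\Psi_h(\beta_h)$, which proves the claim. Finally, numbers at finite distance have the same sign. ∎

**Proposition 8.** Let $W=7Knb$. There is a family $\mathcal R$ with $\Pi(L)\le(TL/W)^W$ for all $L\ge W$, where $\log T=O(K2^K\log(K/\epsilon))$, that has the following property. Whenever $f=\sum_{j=1}^Kc_je^{u_j}$ vanishes nowhere and the $u_j$ are additive, some $R\in\mathcal R$ satisfies

$$R\subseteq\{f>0\},\qquad\mu(R)\ge\mu(f>0)-\epsilon/4.$$

*Proof.* We have $\beta(\rho)\ge\frac18 9^{-K}\rho\min\{1,\rho\}^K$. Hence, with $D=K(K+2)$ and some $\theta=2^{-O(K^2)}\le1$,

$$\theta\rho\min\{1,\rho\}^D\le\Psi_0(\beta(\rho)/2)\qquad\text{for all }\rho>0.\tag{1}$$

Set $M=(C_0K/\epsilon)^{2^{K+2}}$, where $C_0$ is a large absolute constant. In particular, $M\ge\max\{1/\theta,D\}$.

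If $n\le2M$, take $\mathcal R$ to consist of the sets $\{f>0\}$ themselves. Each $f(x)$ is a polynomial of degree $n+1$ in the numbers $c_j$ and $e^{u_{j,i}(c)}$, so (F1) applies.

Assume now that $n>2M$. After a perturbation that preserves all signs of $f$, each function $u_{j,i}-u_{j',i}$ with $j\ne j'$ is injective on $[b]$. After dividing $f$ by $e^{u_1}$, we may also assume that $u_1=0$.

*Step 1: Scales.* For a pair $e=\{j,j'\}$, write $v=u_j-u_{j'}=\sum_iv_i(x_i)$. Choose its *scale* $\rho_e>0$ so that

$$\sum_iw_{e,i}=M,\qquad\text{where }w_{e,i}=\mathbb E\min\Big\{1,\frac{(v_i(x_i)-v_i(x_i'))^2}{\rho_e^2}\Big\}$$

and $x,x'$ are independent and uniform. This is possible because the sum falls continuously from $n(1-1/b)>M$ to $0$ as the scale grows.

Build a tree on $[K]$ by repeatedly inserting a pair of smallest scale that joins two components. Its edges have scales $\rho_1\le\dots\le\rho_{K-1}$, and every pair between $I_h$ and $I_h'$ has scale at least $\rho_h$. Put $\beta_h=\beta(\rho_h)$ and $F_j=c_je^{u_j}$.

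*Step 2: Cancellation is rare.* Assign the features independently and uniformly to $K$ groups. For a given pair $e$ and a given group, the sum of $w_{e,i}$ over the group has mean $M/K$ and variance at most $M/K$. It is therefore below $M/(2K)$ with probability at most $4K/M$. By a union bound, we can fix an assignment for which all these sums are at least $M/(2K)$.

Treat each group as one variable. By (F3), Lemma 6 applies to $F(I_h)$ and $F(I_h')$ with $\rho=\rho_h$ and $\eta=O(\sqrt{K/M})\le M^{-1/4}$. Hence

$$\mu\big(F(I_h),F(I_h')\text{ cancel at level }\beta_h\text{ for some }h\big)\le3KM^{-2^{-K-2}}\le\epsilon/8.\tag{2}$$

*Step 3: Approximation along an edge.* We treat large summands exactly and approximate the rest, in the spirit of the head and tail decomposition of threshold functions [16].

Root the tree at $1$. Consider an edge $e$ of scale $\rho$, and let $v$ be the exponent of the child minus that of the parent. For each $i$, averaging gives a value $o_i\in[b]$ such that

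$$\mathbb E\min\{1,(v_i(x_i)-v_i(o_i))^2/\rho^2\}\le w_{e,i}.$$

Call $(i,c)$ a *jump* if $|v_i(c)-v_i(o_i)|>\rho$. Then

$$v(x)=\kappa+v^0(x)+\sum_{i:\,(i,x_i)\text{ is a jump}}\big(v_i(x_i)-v_i(o_i)\big),$$

where $\kappa$ is a constant and $v^0$ is additive, with mean zero and variance at most $M\rho^2$. The expected number of jumps at $x$ is at most $M$.

Call $x$ *regular* if, for every edge, it has at most $M^2$ jumps and $|v^0(x)|\le M\rho$. The inequalities of Markov and Chebyshev give

$$\mu(x\text{ is not regular})\le2K/M\le\epsilon/8.\tag{3}$$

For regular $x$, write $v^0(x)+M\rho=\ell\theta\rho+\tau$, with an integer $0\le\ell\le2M/\theta$ and with $0\le\tau<\theta\rho$. Let $P(\tau)=\sum_{p=0}^D\tau^p/p!$, and put

$$E_e(x)=\lambda\,\omega^\ell\,P(\tau)\prod_{i:\,(i,x_i)\text{ is a jump}}z_{i,x_i},$$

where $\lambda=e^{\kappa-M\rho}$, $\omega=e^{\theta\rho}$ and $z_{i,c}=e^{v_i(c)-v_i(o_i)}$.

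The derivative of $\tau-\ln P(\tau)$ is $\tau^D/(D!\,P(\tau))$, which lies between $0$ and $\min\{1,\tau\}^D$. By (1),

$$\operatorname{dist}\big(E_e(x),e^{v(x)}\big)=\tau-\ln P(\tau)\le\Psi_0(\beta(\rho)/2).\tag{4}$$

*Step 4: The inner set.* Let $\tilde F_j$ be $c_j$ times the product of the $E_e$ along the path from the root to $j$. Let $R$ consist of the regular bins at which $\tilde F([K])>0$ and, for every $h$, the sums $\tilde F(I_h),\tilde F(I'_h)$ do not cancel at level $\beta_h/2$.

By (4), Lemma 7 applies from $\tilde F$ to $F$ with levels $\beta_h/2$. It shows that $R\subseteq\{f>0\}$.

Lemma 7 also applies from $F$ to $\tilde F$ with levels $\beta_h$. It shows that $R$ contains every regular bin of $\{f>0\}$ outside the event in (2). By (2) and (3), $\mu(R)\ge\mu(f>0)-\epsilon/4$.

*Step 5: Counting.* The set $R$ is specified by discrete data and real parameters.

- The discrete data are the ordered tree and the jumps of each edge. There are at most $K^{2K}2^{Knb}$ choices.
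- The real parameters are the $c_j$ and, for each edge, the $nb$ coefficients of $v^0$, the $nb$ numbers $z_{i,c}$, and $\rho,\lambda,\omega,e^{\beta(\rho)}$. There are at most $W$ of them.

To bound the number of traces, we regard the real parameters as independent variables. Fix the discrete data and a bin $x$. If $x$ has too many jumps, it is never in $R$. Otherwise, regularity and the integers $\ell$ are determined by the signs of $O(KM/\theta)$ linear forms.

For each of the at most $(2M/\theta+1)^K$ choices of these integers, the $\tilde F_j(x)$ are polynomials of degree $O(KM^2)$. Whether $A$ and $B$ cancel at level $\beta/2$ is determined by the signs of $AB$, $A^2-e^\beta B^2$ and $B^2-e^\beta A^2$.

Membership of $x$ is thus determined by the signs of $M^{O(K)}$ polynomials of degree $M^{O(1)}$. By (F1), the family $\mathcal R$ of all sets $R$ obtained in this way satisfies

$$\Pi(L)\le K^{2K}2^{Knb}\big(M^{O(K)}L/W\big)^W.$$

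This has the required form, with $T=M^{O(K)}$. ∎

*Proof of Theorem 3(a).* Suppose that the violation set has measure at least $\epsilon$. Then one of the two functions $f=\pm(\alpha-a)-\Delta$ is positive on a set of measure at least $\epsilon/2$.

Increase $\Delta$ slightly so that $f$ vanishes nowhere, and then perturb the product measures so that all their entries are positive. This can be done without changing $\{f>0\}$. Proposition 8 with $K=2k+1$ now gives a member of $\mathcal R$ of measure at least $\epsilon/4$ inside the violation set. Apply Lemma 2 with $\epsilon/4$. ∎

*Proof of Theorem 3(b).* Let $|S|\le nb/(64\epsilon)$ and $t=\lfloor\log_2(1/(4\epsilon))\rfloor$. Some pattern of parities of $x_2,\dots,x_{t+1}$ defines a set $Z$ that contains at most $8\epsilon|S|\le nb/8$ bins of $S$.

Pair up the elements of $[b]$ as $c\leftrightarrow\bar c$. Consider the additive functions of the last $\lceil n/2\rceil$ features with $u_i(\bar c)=-u_i(c)$. They have at least $nb/4$ free coefficients, so those vanishing on $S\cap Z$ form a subspace of at least half the full dimension. This subspace contains a function $u$ with at least half of its coefficients nonzero.

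For some $i$, at least half of the values $u_i(c)$ are then nonzero. Comparing $x_i$ with $\bar x_i$ shows that $\mu(u\ne0)\ge1/4$. Define

$$\alpha\propto1_Z\,(1_{\chi=1}e^u+1_{\chi=-1}),\qquad a\propto1_Z\,(1_{\chi=-1}e^u+1_{\chi=1}).$$

Both measures lie in $\mathrm{Mix}_2$ and have the same normalising constant. They agree on $S$ and differ on a set of measure at least $2^{-t}/4\ge\epsilon$. Taking $\Delta$ small shows that $S$ is not an $\epsilon$-audit. ∎

### 5.2 Proof of Theorem 4

Part (a) is the standard count. The functions $\pm(\alpha(x)-a(x))-\Delta$ are polynomials of degree $n$ in at most $2nbr^2+1$ parameters, so (F1) and Lemma 2 apply with $T=O(n)$.

For part (b), we first remove the positivity constraints, using the idea behind Turakainen's theorem on stochastic languages [17].

**Lemma 9.** Let $b$ be even, $0<\Delta<1/N$, and let $g(x_2,\dots,x_n)$ have width at most $w$. There is an $\alpha\in\mathrm{HMM}_{2w}$ such that $|\alpha-1/N|-\Delta$ is a positive multiple of $g$.

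*Proof.* Write $g=\lambda^\top A_2(x_2)\cdots A_n(x_n)\nu$. Let $\mathbf 1\in\mathbb R^{2w}$ be the all-ones vector and $\mathbf p=(1,-1)^\top$. For $i\ge2$, put

$$\tilde A_i(c)=\frac{\mathbf 1\mathbf 1^\top}{2w}+\frac\gamma2\,\mathbf p\mathbf p^\top\otimes A_i(c),$$

and define

$$\alpha(x)=\Big(\frac{1/N+\chi\Delta}{2w}\mathbf 1+\gamma\chi\,\mathbf p\otimes\lambda\Big)^{\!\top}\tilde A_2(x_2)\cdots\tilde A_n(x_n)\,(\mathbf 1+\gamma\,\mathbf p\otimes\nu).$$

All mixed terms vanish, so $\alpha=1/N+\chi\,(\Delta+2\gamma^{n+1}g)$. This sums to one. For small $\gamma>0$, all factors have positive entries and $|\alpha-1/N|=\Delta+2\gamma^{n+1}g$.

It remains to normalise the factors. Call the first one $\tilde A_1(x_1)$, and absorb the last vector into $\tilde A_n$. Put $h_n=1$ and $h_{i-1}=\sum_c\tilde A_i(c)h_i$, so that $h_0=1$. The matrices $\operatorname{diag}(h_{i-1})^{-1}\tilde A_i(c)\operatorname{diag}(h_i)$ represent $\alpha$, and their sums over $c$ are row-stochastic. ∎

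We first construct functions of constant width. Fix an even $B$, an integer $m>32$, and $w_0=168$.

**Definition 10.** A pair $(s,\epsilon)$ is *evadable with $t$ bits* if, for every set $S\subseteq[B]^m\times\{0,1\}^t$ of at most $s$ points, some function of width at most $w_0$ is nonpositive on $S$ and positive on a fraction at least $\epsilon$ of all points.

If $(s,\epsilon)$ is evadable with $t$ bits, then $(2s,\epsilon/2)$ is evadable with $t+1$ bits. Indeed, one selects the less frequent value of the new bit in $S$ and multiplies by its indicator. We call this *doubling*.

The factor $\log n$ comes from Dirichlet's pigeonhole argument.

**Lemma 11.** The pair $\big(\frac{mB}9\log_{10}\frac m{32},\ \frac16\big)$ is evadable with no bits.

*Proof.* Pair up the letters of $[B]$. Consider the functions $\Phi(z)=\sum_i\phi_i(z_i)$ with values in $\mathbb R/\mathbb Z$ and with $\phi_i(\bar c)=-\phi_i(c)$. They are parametrised by a torus of dimension $mB/2$, which we give the uniform measure.

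Divide $(\mathbb R/\mathbb Z)^S$ into $10^{|S|}$ boxes of side $1/10$. The preimage of one box has measure at least $10^{-|S|}$. Translating this preimage by one of its elements shows that the parameters for which $\cos2\pi\Phi>0.8$ throughout $S$ have measure at least $10^{-|S|}$.

On the other hand,

$$\mathbb E_z\cos2\pi\Phi(z)=\prod_i\mathbb E_c\cos2\pi\phi_i(c).$$

Suppose that this is at least $1/2$. Then $\sum_i\mathbb E_c(1-|\cos2\pi\phi_i(c)|)\le\ln2<1$, so at least half of the free parameters $\phi$ satisfy $1-|\cos2\pi\phi|\le2/m$. For one parameter, this has probability at most $\sqrt{2/m}$, because $1-\cos y\ge(2y/\pi)^2$ on $[0,\pi/2]$. Such parameter vectors therefore have measure at most

$$2^{mB/2}(2/m)^{mB/8}=(32/m)^{mB/8}<10^{-|S|}.$$

Hence there is a $\Phi$ with $\cos2\pi\Phi>0.8$ on $S$ and $\mathbb E\cos2\pi\Phi<1/2$. The function $0.8-\cos2\pi\Phi$ has width at most 3, mean above $0.3$ and maximum at most $1.8$. It is thus positive on more than a sixth of the points. ∎

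For the factor $\log(1/\epsilon)$, we use a variant of the construction of Pach and Tardos [9], analysed through the theorem of Leader and Long on increasing geodesics [18]. We need $mB/2$ independent copies of it within constant width. The copy in use will be selected by the position of the maximum of a random walk.

**Lemma 12.** If $d\ge2$ is a power of two, then $(mBd\,2^{d-4},\ 2^{-d-6})$ is evadable with $d+\log_2d+1$ bits.

*Proof.* Read the bits as $y=(w,p,\sigma)\in\{0,1\}^d\times[d]\times\{\pm1\}$, with $p-1$ written in binary. Let $w'$ be obtained by adding $\sigma$ to the $p$th coordinate of $w$. If $w'\in\{0,1\}^d$, we regard $y$ as the directed edge $w\to w'$ of the cube.

*One copy.* For $u,v\in\{0,1\}^d$, put

$$G_{u,v}(y)=\frac12-\Big(\sum_j(w_j-u_j)10^{j-p}\Big)^2-\Big(\sum_j(w'_j-v_j)10^{p-j}\Big)^2.$$

Each sum is within $1/9$ of an integer. The first integer vanishes exactly when $w_j=u_j$ for all $j\ge p$. The second vanishes exactly when $w_j'=v_j$ for all $j\le p$. Thus $G_{u,v}$ is positive on the edges of the geodesic from $u$ to $v$ that changes coordinates in increasing order, and negative elsewhere.

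Moreover, $G_{u,v}$ is a quadratic polynomial in the five functions

$$10^{-p},\qquad10^p,\qquad\sigma,\qquad10^{-p}\sum_jw_j10^j,\qquad10^p\sum_jw_j10^{-j},$$

each of width at most 2. So all the $G_{u,v}$, and the constants, lie in the span of 21 fixed functions of width at most 4.

Suppose that at most $d2^{d-2}$ values of $y$ are forbidden. Delete every edge of the cube that has a forbidden orientation. At least $d2^{d-2}$ edges remain. Place a token at each vertex and, for $p=1,\dots,d$ in turn, swap the tokens across all remaining edges of direction $p$. The tokens make at least $d2^{d-1}$ moves in total, so one of them makes at least $d/2$. For its endpoints $u,v$, the function $G_{u,v}$ is negative at all forbidden values. It is positive on a fraction at least $(d/2)/(2d\,2^d)=2^{-d-2}$ of all values.

*Selecting a copy.* Write each letter as $z_i=(\varsigma_i,c_i)\in\{\pm1\}\times[B/2]$. Put $H_i=\varsigma_1+\dots+\varsigma_i$, and let $I$ be the first index in $[m]$ at which $H_i$ is largest. Call $(I,c_I)$ the *class* of a point.

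A simple random walk stays nonnegative for $t\le m$ steps with probability $2^{-t}\binom t{\lfloor t/2\rfloor}\ge1/(2\sqrt m)$. It stays strictly positive with probability at least $1/(4\sqrt m)$. Applying these bounds to the independent walks on the two sides of $i$ gives $\mathbb P(I=i)\ge1/(8m)$. So each of the $mB/2$ classes has probability at least $1/(4mB)$.

At least $mB/4$ classes contain at most $d2^{d-2}$ points of $S$. For each such class $(i,c)$, forbid the $y$-parts of these points and let $G^{i,c}$ be the function found above. For the other classes, put $G^{i,c}=-1$. Define

$$g(z,y)=\sum_{i=1}^m\Lambda^{mH_i-i}\,G^{i,c_i}(y).$$

The exponent has a unique maximum at $i=I$. For large $\Lambda$, the sign of $g$ is therefore that of $G^{I,c_I}(y)$. Hence $g$ is negative on $S$ and positive on a fraction at least $2^{-d-6}$ of all points.

Finally, expand $g$ in the 21 fixed functions of $y$. Each coefficient has the form $\sum_i\Lambda^{mH_i-i}\gamma_i(c_i)$. At cut $i$, this is a function of the first $i$ letters plus $\Lambda^{mH_i}$ times a function of the later ones, so it has width at most 2. The width of $g$ is at most $21\cdot2\cdot4=w_0$. ∎

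Now let $m$ exceed a large absolute constant and let $\epsilon\le2^{-12}$. Take $d$ to be the largest power of two with $2^{-d-6}\ge\epsilon$. Apply doubling to Lemmas 11 and 12, and keep the better result. For an absolute $c_1>0$, this shows that

$$\Big(c_1\frac{mB}{\epsilon}\log\frac m\epsilon,\ \epsilon\Big)\quad\text{is evadable with at most }2\log_2(1/\epsilon)\text{ bits.}\tag{5}$$

*Proof of Theorem 4(b).* To obtain the factor $r^2$, we read each letter from a block of features. Blocking alone would lose a factor $\log r$, which we recover by using several offsets for the blocks.

Let $q$ be the largest power of two with $8qw_0+2\le r$, so that $q=\Theta(r)$. Put

$$\ell=2\log_2q+1,\qquad B=bq^2,\qquad m=\lfloor n/(2\ell)\rfloor.$$

Let $J$ be the power of two in $(\ell/2,\ell]$. The hypotheses force $n$ to be large, and they give $m\ge\sqrt n/5$ and $JmB=\Omega(nbr^2)$.

The *letter* of a block of $\ell$ consecutive features consists of its middle feature and the parities of the others. It is uniform on $B$ values. We use the features, in order, as follows.

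1. The first feature is reserved for Lemma 9.
2. The parities of the next $\log_2J$ features determine an *offset* $j\in\{0,\dots,J-1\}$.
3. In the next $(m+1)\ell$ features, we skip $j$ features and read the letters of $m$ consecutive blocks.
4. The parities of the following features supply the bits in (5).

There are enough features when $c$ is small. Conditionally on the offset, the letters and bits are independent and uniform.

At least half of the offsets occur in at most $2|S|/J$ bins of $S$. For each such offset $j$, and for small $c$, we may apply (5) with $2\epsilon$ to the letters and bits of these bins. Call the resulting function $g_j$, and put $g_j=0$ for the other offsets. Then

$$g=\sum_j1_{\{\text{offset}=j\}}\,g_j$$

is nonpositive on $S$ and positive on at least $\epsilon N$ bins.

To bound its width, consider a cut $t$ features into a block of offset $j$. On one side of the cut, the block contributes only $\min\{t,\ell-t\}$ parities. The $j$th summand therefore has rank at most $w_02^{\min\{t,\ell-t\}}$ at this cut. At a cut outside its blocks, it has rank at most $w_0$. For a fixed cut, different offsets give different positions $t$ modulo $\ell$. Hence the width of $g$ is at most

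$$w_0\sum_{t=0}^{\ell-1}2^{\min\{t,\ell-t\}}\le4qw_0.$$

Subtract from $g$ a positive constant smaller than all of its positive values. The result is negative on $S$, has the same positive set, and has width at most $4qw_0+1\le r/2$. Lemma 9 now gives the required measure. ∎

## 6 Conclusions

For fixed $b$ and $\epsilon$, the number of bins that a published subsample needs is of order $n$ for mixtures of product measures and of order $n\log n$ for hidden Markov measures. In the second case, the uniform sampling proposed in [1] is optimal up to a constant, simultaneously in $n$, $b$, $r$ and $\epsilon$, within the range of Theorem 4.

Several questions remain. For mixtures, our bounds differ by a factor $\log(1/\epsilon)$, and the upper bound is exponential in $k$. Its proof uses the independence of the sampled coordinates, so it does not determine the VC dimension of the violation sets. Finally, as in [1], we count every bin outside the band as a violation, and the measures of Theorem 4(b) leave the band only slightly. It would be useful to know how many bins are saved when only violations by a fixed factor have to be found.

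## References

[1] G. Martinez Matilla and J. Mareček. Sample complexity of bias detection with subsampled point-to-subspace distances. arXiv:2502.02623, 2025.

[2] T. Yan and C. Zhang. Active fairness auditing. *ICML*, 2022.

[3] D. Haussler and E. Welzl. ε-nets and simplex range queries. *Discrete Comput. Geom.* 2, 1987.

[4] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[5] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18, 1995.

[6] B. Khavari and G. Rabusseau. Lower and upper bounds on the VC-dimension of tensor network models. arXiv:2106.11827, 2021.

[7] M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *J. Comput. System Sci.* 54, 1997.

[8] J. Komlós, J. Pach and G. Woeginger. Almost tight bounds for ε-nets. *Discrete Comput. Geom.* 7, 1992.

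[9] J. Pach and G. Tardos. Tight lower bounds for the size of epsilon-nets. *J. Amer. Math. Soc.* 26, 2013. arXiv:1012.1240.

[10] A. Kupavskii, N. H. Mustafa and J. Pach. New lower bounds for ε-nets. *SoCG*, 2016.

[11] I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.* 33, 2011.

[12] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.

[13] C.-G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 9, 1968.

[14] K. P. Costello, T. Tao and V. Vu. Random symmetric matrices are almost surely nonsingular. *Duke Math. J.* 135, 2006.

[15] J. Fox, M. Kwan and H. Spink. Geometric and o-minimal Littlewood–Offord problems. *Ann. Probab.* 51, 2023.

[16] R. A. Servedio. Every linear threshold function has a low-weight approximator. *Comput. Complexity* 16, 2007.

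[17] P. Turakainen. Generalized automata and stochastic languages. *Proc. Amer. Math. Soc.* 21, 1969.

[18] I. Leader and E. Long. Long geodesics in subgraphs of the cube. *Discrete Math.* 326, 2014. arXiv:1301.2195.
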